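# Dirac-Coupled Distributed Optimization on Arbitrary Cell Complexes: Exact Rates and an Optimal Square-Root Gain Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flows on the cells of a complex that are coupled through a topological Dirac operator. Global convergence is known for admissible complexes, weak coupling and costs with a common minimizer, at a rate below the smallest local convexity modulus. We first determine the exact worst-case rate of that flow for cell-dependent moduli, and also for matrix-valued couplings. We then remove all three restrictions. A skew Dirac operator weighted by circulations, with a weak Laplacian term, attains any fraction of the centralized rate on every connected complex, and only the sum of the costs has to be strongly convex. For bounded degree and dimension, the required gain $g$ is $O(\lambda^{-1/2})$, where $\lambda$ is the algebraic connectivity. Conflicting costs leave an error $O(1/(g\sqrt\lambda))$. Both orders are optimal among static local linear couplings, whereas every symmetric coupling has $\lambda$ in place of $\sqrt\lambda$. A growing gain, or one local integrator at fixed gain, gives exact convergence at the same rate.

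## 1 Introduction

In the simplest distributed optimization methods, each agent descends its own cost and is pulled toward its neighbors by a graph Laplacian [3]. Conflicting costs then produce an error inversely proportional to the spectral gap $\lambda$ [4, 5]. Integral feedback removes this error [6], and large proportional–integral gains recover the centralized rate even when only the total cost is strongly convex [7]. The dependence on $\lambda$ can be improved to $\sqrt\lambda$ by giving agents memory [8, 9]. Lifted Markov chains accelerate averaging by adding copies of each state [10–12]. Asymmetric weights can enlarge the spectral gap without extra states [13], but they do not preserve the average.

Higher-order networks offer another coupling, the topological Dirac operator, which connects signals on cells of adjacent dimensions. Its synchronization theory was developed in [2]; related work treats directed complexes [14] and delays [15]. Rodriguez-Camargo, Urquijo-Rodriguez and Mojica-Nava [1] used it to define distributed optimization over simplicial complexes (DOSC). Their main theorem gives global exponential convergence at rate
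$$\nu-b_{\max}\sqrt{\gamma_0\gamma_1}\tag{1}$$
whenever this number is positive. Here $\nu$ is a common strong convexity modulus, $\gamma_0,\gamma_1>0$ are the gains, and $b_{\max}$ is the largest singular value of the incidence matrices. The theorem assumes that all local costs have the same minimizer up to orientation. It also assumes an admissibility condition, which fails as soon as the complex contains a triangle. Conflicting costs, inadmissible complexes and sharp conditions for heterogeneous Hessians are left open in [1].

In this paper we address all three questions. The main idea is that a skew Dirac operator propagates disagreement as a wave. With suitable weights, the edge signals carry the momentum of this wave while remaining estimates of the optimum, so no extra memory is needed.

**Contributions.** (i) We replace (1) by the least eigenvalue of an explicit matrix. The bound holds in every dimension and for matrix gains, and it is exact for all scalar gains and in two further cases (Theorem 7). (ii) We construct a Dirac-type coupling that reaches the centralized rate with gain $O(\lambda^{-1/2})$, without admissibility or a common minimizer (Theorem 11, the main result). When every edge bounds a face, it uses exactly the communication links of DOSC. (iii) We prove matching lower bounds, which separate this coupling from all symmetric ones by a square root (Theorem 12).

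To our knowledge, the square-root law has not been obtained before for a static, memoryless coupling of gradient flows. Several ingredients are borrowed. Acceleration by skew perturbations goes back to [16]; see [18] for recent work on non-reversible relaxation. Our modified norm follows the hypocoercivity method of [17], and our integrator is that of [6].

**Table 1.** Comparison at fixed degree, dimension and cost parameters; $\mu\ge\nu$ is the centralized rate.

| Method | Complexes | Rate | Gain $g$ | Error for conflicting costs | Extra state |
|---|---|---|---|---|---|
| DOSC [1] | admissible | below $\nu$ | must be small | not treated | none |
| Symmetric local couplings | all | order $\mu$ | $\Omega(1/\lambda)$ | $\Omega(1/(g\lambda))$ | none |
| Theorem 11(i) | all | $(1-\varepsilon)\mu$ | $O(1/\sqrt\lambda)$ | $O(1/(g\sqrt\lambda))$ | none |
| Theorem 11(iii) | all | $(1-\varepsilon)\mu$ | $O(1/\sqrt\lambda)$ | $0$ | one per cell |

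Section 2 fixes notation, and Section 3 introduces the problem and the dynamics. Section 4 contains the convergence analysis and Section 5 gives examples. Section 6 lists open problems. Three technical lemmas are proved in the appendices.

## 2 Preliminaries

**Definition 1 (Complex and spinor).** Let $\mathcal K$ be a finite, connected, oriented regular cell complex of dimension $K\ge1$, for instance a simplicial complex. It has $N_k$ cells of dimension $k$ and $\mathcal N$ cells in total. Its incidence matrices $B_k\in\{0,\pm1\}^{N_{k-1}\times N_k}$ satisfy $B_kB_{k+1}=0$. Each column of $B_1$ has $+1$ at the head of the edge and $-1$ at its tail.

A *spinor* $z\in\mathbb R^{\mathcal Nd}$ assigns $z^\sigma\in\mathbb R^d$ to each cell $\sigma$, and $z_k$ is its part on the $k$-cells. It is *harmonic* if $B_kz_k=0$ and $B_k^\top z_{k-1}=0$ for all $k$.

Matrices indexed by cells act on spinors through the factor $\otimes I_d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

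**Definition 2 (Dirac operators).** Let $D_{[k]}$ be the symmetric matrix whose only nonzero blocks are $B_k$ and $B_k^\top$, in positions $(k-1,k)$ and $(k,k-1)$. Put $D=\sum_kD_{[k]}$. Given $\Gamma_k^\downarrow,\Gamma_k^\uparrow\in\mathbb R^{d\times d}$, the weighted operator $\mathcal D$ has the blocks $B_k\otimes\Gamma_k^\downarrow$ and $B_k^\top\otimes\Gamma_k^\uparrow$ in these positions.

This is the operator of [2]. The case treated in [1] is $\Gamma_k^\downarrow=\gamma_0I_d$, $\Gamma_k^\uparrow=\gamma_1I_d$.

**Definition 3 (Communication graph).** An edge is *free* if it lies in no 2-cell. The graph $\mathcal G$ has the cells as vertices. It links each cell to its faces of codimension one, and it links the two endpoints of each free edge. We denote its Laplacian by $\mathcal L$, its maximum degree by $\Delta$, and the least positive eigenvalue of $\mathcal L$ by $\lambda$. We set
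$$\|x\|_{\mathcal G}^2=\langle x,\mathcal Lx\rangle=\sum_{\text{links }\{\sigma,\tau\}}|x^\sigma-x^\tau|^2 .$$

Note that $\lambda\le\|\mathcal L\|\le2\Delta$. Throughout, $C$ denotes a positive constant that depends only on $\Delta$ and $K$ and may change from line to line.

## 3 The Distributed Optimization Framework

### 3.1 Standing assumptions

Each cell has a cost $F^\sigma:\mathbb R^d\to\mathbb R$ and a sign $\widehat U^\sigma\in\{\pm1\}$, equal to $1$ on nodes. We do **not** impose the admissibility condition $D\widehat U=0$. After reversing the cells with $\widehat U^\sigma=-1$ and replacing their costs by $v\mapsto F^\sigma(-v)$, we may assume $\widehat U=\mathbf 1$. Put
$$\boldsymbol F(z)=\sum_\sigma F^\sigma(z^\sigma),\qquad \bar F(v)=\frac1{\mathcal N}\sum_\sigma F^\sigma(v).$$
Each result uses one of the following assumptions.

**Assumption 1 (Cellwise strong convexity).** Each $F^\sigma$ is $C^2$, with $\nabla^2F^\sigma\succeq\nu_\sigma I_d$ and $\nu_\sigma>0$.

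**Assumption 2 (Aggregate strong convexity).** Each $\nabla F^\sigma$ is $L$-Lipschitz, and $\bar F$ is $\mu$-strongly convex with $\mu>0$. We set $\Lambda=L$ if all $F^\sigma$ are convex, and $\Lambda=L^2/\mu$ otherwise.

When both hold, $\mu$ can be taken at least as large as the mean of the $\nu_\sigma$, which can far exceed their minimum.

### 3.2 Problem formulation

Let $\mathcal S=\{\mathbf 1\otimes v:v\in\mathbb R^d\}$ be the synchronization manifold, and let $\Pi$ be the orthogonal projector onto it. The goal is to compute
$$\Phi^*=\mathbf 1\otimes z^*,\qquad z^*=\arg\min\bar F .$$
The vector $p^*=\nabla\boldsymbol F(\Phi^*)$ lies in $\mathcal S^\perp$. Its norm $\zeta=|p^*|$ measures the conflict between the costs, and the hypotheses of [1] force $\zeta=0$. The DOSC flow is
$$\dot z=-\nabla\boldsymbol F(z)-\mathcal Dz .\tag{2}$$

**Proposition 3 (An obstruction).** *On every complex there are quadratic costs for which (2) has an equilibrium different from $\Phi^*$ and independent of the gains.*

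*Proof.* Fix $v\ne0$. Give each node the cost $\frac12|z^\sigma-v|^2$ and every other cell the cost $\frac12|z^\sigma|^2$. The spinor equal to $v$ on nodes and $0$ elsewhere is harmonic and minimizes $\boldsymbol F$, so it is an equilibrium. However, $z^*=(N_0/\mathcal N)v$. ∎

To handle conflicting costs we must therefore change the operator.

### 3.3 Circulating Dirac dynamics

We first choose integers $\psi_f\in\{0,\dots,\Delta\}$ on the 2-cells so that $w_e=(B_2\psi)_e$ is nonzero on every edge that is not free. To do so, treat the 2-cells in order. Choose $\psi_f$ so that the current partial sum of $B_2\psi$ is nonzero on each edge of $f$. There are at most $\Delta$ such edges, and each excludes one value, so a choice exists. On free edges put $w_e=1$. Then $W=\operatorname{diag}(w_e)$ satisfies $\|W^{-1}\|\le1$.

Next we form a family of weighted, oriented cycles in $\mathcal G$:

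- A 2-cell $f$ gives the cycle through the nodes and edges of its oriented boundary, with weight $\psi_f$.
- A free edge $e$ with tail $i$ and head $j$ gives the cycle $i\to e\to j\to i$, with weight $1$.

For a cell $\sigma$ on a cycle $\mathcal C$, let $\sigma^-$ and $\sigma^+$ be its predecessor and successor. Set $(J_{\mathcal C}x)^\sigma=x^{\sigma^-}-x^{\sigma^+}$, and let $J_{\mathcal C}x$ vanish off $\mathcal C$. Let $J$ be the weighted sum of the matrices $J_{\mathcal C}$, and define
$$A=J+\sqrt\lambda\,\mathcal L .$$

**Lemma 4 (Structure of the coupling).** *The off-diagonal entries of $A$ are supported on the links of $\mathcal G$. Moreover $A\mathbf 1=A^\top\mathbf 1=0$ and $\langle x,Ax\rangle=\sqrt\lambda\|x\|_{\mathcal G}^2$. In blocks of nodes, edges and higher cells,*
$$J=\begin{pmatrix}\Theta&B_1W&0\\-WB_1^\top&0&0\\0&0&0\end{pmatrix},\tag{3}$$
*where $\Theta$ is skew-symmetric and vanishes if there are no free edges.*

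*Proof.* Each $J_{\mathcal C}$ is skew-symmetric, annihilates constants and is supported on links. This gives the first claims. If $\mathcal C$ crosses an edge $e$ from tail to head, then $(J_{\mathcal C}x)^e=-(B_1^\top x_0)^e$. The sign is reversed for the other direction. Summing with the weights gives the middle row of (3), and skew-symmetry gives the middle column. Only the cycles of free edges contain a link between two nodes, and no cycle visits a higher cell. ∎

Thus $J$ is a node–edge Dirac operator with opposite gains in the two directions. For a gain $g\ge0$ we study the dual-free flow
$$\dot z=-\nabla\boldsymbol F(z)-gAz,\tag{4}$$
and its version with a local integrator,
$$\dot z=-\nabla\boldsymbol F(z)-gAz-\ell q,\qquad \dot q=gAz,\qquad q(0)=0 .\tag{5}$$
The parameter $\ell>0$ is chosen below. The variable $q$ is never transmitted.

### 3.4 The synchronized optimum

In the setting of [1], the new coupling already removes the gain threshold and the loss of rate in (1).

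**Proposition 5 (No coupling threshold).** *Let Assumption 1 hold with $\zeta=0$, and put $\nu=\min_\sigma\nu_\sigma$. For every $g\ge0$, solutions of (4) satisfy $|z(t)-\Phi^*|\le e^{-\nu t}|z(0)-\Phi^*|$.*

*Proof.* We have $\nabla\boldsymbol F(\Phi^*)=0$, $A\Phi^*=0$ and $\langle x,Ax\rangle\ge0$. Hence $\frac12\frac d{dt}|z-\Phi^*|^2\le-\nu|z-\Phi^*|^2$. ∎

## 4 Convergence analysis

We first determine what the original flow (2) can achieve. We then show that $A$ dissipates disagreement at a rate of order $\sqrt\lambda$, deduce the main theorem, and prove that it is optimal.

### 4.1 Exact rate of the DOSC flow

Write $a_+=\max(a,0)$ and define
$$\rho_k=\max_{|u|=|v|=1}\sqrt{\big[(u^\top\Gamma_k^\downarrow v)(v^\top\Gamma_k^\uparrow u)\big]_+},$$
$$\mathcal M=\operatorname{diag}(\nu_\sigma)+\sum_k\rho_kD_{[k]},\qquad \kappa^*=\lambda_{\min}(\mathcal M).$$
For scalar gains, $\rho_k=\sqrt{[\gamma_k^\downarrow\gamma_k^\uparrow]_+}$. The following lemma is proved in Appendix A. It is analogous to the exactness of scalings for two uncertainty blocks in robust control [19].

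**Lemma 6 (Optimal scaling).** *For every $\rho'>\rho_k$ there is $a>0$ with $\frac12\|a\Gamma_k^\downarrow+a^{-1}(\Gamma_k^\uparrow)^\top\|<\rho'$.*

**Theorem 7 (Exact worst-case rate).** *Let Assumption 1 hold.*

*(i) For every $\kappa<\kappa^*$ there is $M$ such that any two solutions of (2) satisfy*
$$|z(t)-z'(t)|\le Me^{-\kappa t}|z(0)-z'(0)|.$$
*For nonzero scalar gains one may take $\kappa=\kappa^*$. If $\kappa^*>0$, there is a unique equilibrium and it is globally exponentially stable. It equals the minimizer of $\boldsymbol F$ whenever that minimizer is harmonic.*

*(ii) Suppose that the gains are scalar, or that $K=1$, or that $\nu_\sigma$ depends only on $\dim\sigma$. For every $\kappa>\kappa^*$ there are quadratic costs, minimized at $0$ and satisfying Assumption 1, for which some solution is not $O(e^{-\kappa t})$.*

*Proof.* (i) Take $\rho_k'>\rho_k$ and the corresponding $a_k$ from Lemma 6. Extending the weight used in [1], let $T$ multiply the $k$-cells by $\tau_k>0$, where $\tau_{k-1}/\tau_k=a_k$. Put $G_k=\frac12(a_k\Gamma_k^\downarrow+a_k^{-1}(\Gamma_k^\uparrow)^\top)$. Then $y=T(z-z')$ satisfies
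$$-\tfrac12\tfrac d{dt}|y|^2\ \ge\ \sum_\sigma\nu_\sigma|y^\sigma|^2+2\sum_k\langle y_{k-1},(B_k\otimes G_k)y_k\rangle .$$
The right side is affine in each $G_k$. By the singular value decomposition, $G_k$ is a convex combination of matrices $\rho_k'O_k$ with $O_k$ orthogonal. It therefore suffices to bound the right side for $G_k=\rho_k'O_k$.

The isometry $y_k\mapsto(I\otimes O_1\cdots O_k)y_k$ turns it into the quadratic form of $\mathcal M'\otimes I_d$, where $\mathcal M'$ is $\mathcal M$ with $\rho_k'$ in place of $\rho_k$. So $|y|$ contracts at rate $\lambda_{\min}(\mathcal M')$, which tends to $\kappa^*$ as $\rho_k'\downarrow\rho_k$. For nonzero scalar gains, $a_k=|\gamma_k^\uparrow/\gamma_k^\downarrow|^{1/2}$ gives $\|G_k\|=\rho_k$ exactly.

The same estimate for $y=Tz$ has the extra term $\langle y,T\nabla\boldsymbol F(0)\rangle$, so solutions exist for all $t\ge0$. If $\kappa^*>0$, the time-one map is a contraction in the norm $|T\cdot|$. Its unique fixed point is an equilibrium, because the flow maps commute. Finally, $\mathcal D$ annihilates harmonic spinors.

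(ii) We first find an interval $I$ of dimensions and unit vectors $u_k\in\mathbb R^d$, $k\in I$, with two properties:

- The principal submatrix $\mathcal M_I$ has the eigenvalue $\kappa^*$.
- Whenever $k-1,k\in I$, the numbers $\alpha_k=u_{k-1}^\top\Gamma_k^\downarrow u_k$ and $\beta_k=u_k^\top\Gamma_k^\uparrow u_{k-1}$ satisfy $\alpha_k\beta_k=\rho_k^2>0$.

The indices with $\rho_k=0$ cut $\mathcal M$ into diagonal blocks, one of which has the eigenvalue $\kappa^*$. For scalar gains, use that block and take all $u_k$ equal. For $K=1$, use that block, with a maximizing pair for $\rho_1$ if it contains both dimensions.

In the third case, $B_kB_{k+1}=0$ splits the space into $\mathcal M$-invariant pieces. These are the spaces $\operatorname{im}B_k\oplus\operatorname{im}B_k^\top$ and the harmonic vectors of each dimension. So some eigenvector for $\kappa^*$ lives in one dimension, or in two consecutive dimensions with $\rho_k>0$. A maximizing pair again suffices.

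Let $P$ project $z^\sigma$ onto $\mathbb Ru_k$ when $\dim\sigma=k\in I$, and onto $0$ otherwise. Take quadratic costs with the block-diagonal Hessian
$$H_s=\operatorname{diag}(\nu_\sigma)\otimes I_d+s(I-P),\qquad s>0 .$$
The compression of $H_s+\mathcal D$ to $\operatorname{im}P$ has off-diagonal blocks $\alpha_kB_k$ and $\beta_kB_k^\top$. A diagonal scaling with ratios $\rho_k/\alpha_k$ makes it equal to $\mathcal M_I$. Hence, with $n=\operatorname{rank}(I-P)$,
$$s^{-n}\det(H_s+\mathcal D-\xi I)\longrightarrow\det(\mathcal M_I-\xi I)\qquad(s\to\infty),$$
locally uniformly in $\xi\in\mathbb C$. By Hurwitz's theorem, an eigenvalue of $H_s+\mathcal D$ tends to $\kappa^*$. For large $s$ its real part is below $\kappa$. ∎

For equal moduli, $\kappa^*=\nu-\max_k\rho_k\|B_k\|$, which recovers (1).

For the gains of [1], the scaling in the proof gives $T\mathcal DT^{-1}=\sqrt{\gamma_0\gamma_1}\,D$, and $T$ commutes with every block-diagonal Hessian $H$. An equilibrium is therefore locally exponentially stable if and only if $H+\sqrt{\gamma_0\gamma_1}\,D\succ0$. In particular, the asymptotic rate depends on the gains only through their product, even for heterogeneous Hessians.

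Since the $\nu_\sigma$ are the diagonal entries of $\mathcal M$, we always have $\kappa^*\le\min_\sigma\nu_\sigma$. We now show that (4) passes this barrier.

### 4.2 Hypocoercivity of the circulating operator

Choose a node $i(\sigma)$ in the closure of each cell $\sigma$. For a node signal $y$, put $(Ey)^\sigma=y^{i(\sigma)}$. The next lemma is proved in Appendix B.

**Lemma 8 (Local inequalities).** *For all spinors $x,x'$ and node signals $y$,*
$$\text{(a) } |\langle x',Ax\rangle|\le C\|x'\|_{\mathcal G}\|x\|_{\mathcal G},$$
$$\text{(b) } |x-Ex_0|\le C\|x\|_{\mathcal G},\qquad\text{(c) } \|Ey\|_{\mathcal G}\le C|B_1^\top y| .$$

In particular, $\|A\|\le C$. The symmetric part of $A$ has spectral gap only $\lambda^{3/2}$, but a bounded change of norm reveals a much faster decay.

**Proposition 9 (Square-root dissipation).** *There are a number $\omega\ge\sqrt\lambda/C$ and a symmetric matrix $X$, vanishing on $\mathcal S$ and with $\|X\|\le\frac12$, such that*
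$$\langle(I+X)x,Ax\rangle\ge\omega|x|^2\qquad(x\in\mathcal S^\perp).\tag{6}$$

*Proof.* It suffices to treat $d=1$.

*A flux operator.* Let $p\perp\mathbf 1$. Since $E\mathbf 1=\mathbf 1$, the node signal $E^\top p$ has zero sum. By connectedness, $B_1B_1^\top y=E^\top p$ has a solution, and $B_1^\top y$ is unique. Let $\Psi p$ be the spinor equal to $W^{-1}B_1^\top y$ on edges and zero elsewhere. Then
$$|\Psi p|\le|B_1^\top y|,\qquad |B_1^\top y|^2=\langle Ey,p\rangle .$$

Fix $x\perp\mathbf 1$. For $p=x$, the Poincaré inequality gives $\langle Ey,x\rangle\le\lambda^{-1/2}\|Ey\|_{\mathcal G}|x|$. For $p=Ax$, Lemma 8(a) gives $\langle Ey,Ax\rangle\le C\|Ey\|_{\mathcal G}\|x\|_{\mathcal G}$. With Lemma 8(c), we obtain
$$|\Psi x|\le C\lambda^{-1/2}|x|,\qquad|\Psi Ax|\le C\|x\|_{\mathcal G}.\tag{7}$$

*The cross term.* Let $y$ correspond to $p=x$. By (3) and Lemma 8(b),
$$\langle\Psi x,Jx\rangle=-\langle B_1^\top y,B_1^\top x_0\rangle=-\langle x,Ex_0\rangle\le-|x|^2+C|x|\,\|x\|_{\mathcal G}.$$
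By (7) and $|\mathcal Lx|^2\le2\Delta\|x\|_{\mathcal G}^2$,
$$\sqrt\lambda\,|\langle\Psi x,\mathcal Lx\rangle|+|\langle\Psi Ax,x\rangle|\le C|x|\,\|x\|_{\mathcal G}.$$

Define a symmetric matrix $Y$ by $Y\mathbf 1=0$ and
$$\langle Yx,x'\rangle=\langle\Psi x,x'\rangle+\langle\Psi x',x\rangle\qquad(x,x'\perp\mathbf 1).$$
The preceding bounds and Young's inequality give a constant $C_0=C_0(\Delta,K)$ with
$$\sqrt\lambda\,\|Y\|\le C_0,\qquad\langle Yx,Ax\rangle\le-\tfrac12|x|^2+C_0\|x\|_{\mathcal G}^2 .$$

*Combining.* Put $X=-\sqrt\lambda\,Y/(2C_0)$. Then $\|X\|\le\frac12$, and Lemma 4 yields
$$\langle(I+X)x,Ax\rangle\ge\frac{\sqrt\lambda}{2}\|x\|_{\mathcal G}^2+\frac{\sqrt\lambda}{4C_0}|x|^2 .$$
Take $\omega=\sqrt\lambda/(4C_0)$. ∎

By (6), $A$ maps $\mathcal S^\perp$ bijectively onto itself, and
$$|x|\le\frac{3}{2\omega}|Ax|\qquad(x\in\mathcal S^\perp).\tag{8}$$
The argument remains valid if $\lambda$ is replaced, here and in the definition of $A$, by any known positive lower bound.

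### 4.3 Global convergence

Let Assumption 2 hold. Fix $\varepsilon\in(0,1)$ and put
$$\kappa=(1-\varepsilon)\mu,\qquad\ell=3\Lambda/\varepsilon .$$
Since $\mu\le L\le\Lambda$, we have $\ell\ge3L\ge3\mu$. For a perturbation $\delta$, write
$$m=\Pi\delta,\qquad x=\delta-m,\qquad R(\delta)=\nabla\boldsymbol F(\Phi^*+\delta)-p^* .$$
The following inequality is proved in Appendix C.

**Lemma 10 (Aggregate monotonicity).** *For every $\delta$,*
$$\langle\delta,R(\delta)\rangle\ge\kappa|m|^2+\ell^{-1}|R(\delta)|^2-\ell|x|^2 .$$

By Young's inequality, it follows that for every spinor $h$,
$$-\langle\delta+h,R(\delta)\rangle\le-\kappa|m|^2+\ell|x|^2+\tfrac\ell4|h|^2 .\tag{9}$$

**Theorem 11 (Centralized rate at square-root gain).** *Let $\mathcal K$ be any complex as in Definition 1, and let Assumption 2 hold. Suppose that $g\omega\ge4\ell$, which holds once*
$$g\ge\frac{C\Lambda}{\varepsilon\sqrt\lambda}.$$
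*Then the following hold for every initial spinor.*

*(i) The dual-free flow (4) satisfies*
$$|z(t)-\Phi^*|\le\sqrt3\,e^{-\kappa t}|z(0)-\Phi^*|+7\sqrt{\frac\ell\kappa}\;\frac{\zeta}{g\omega}.$$

*(ii) If $g$ is replaced in (4) by $ge^{\mu t}$, then $|z(t)-\Phi^*|=O(e^{-\kappa t})$.*

*(iii) The fixed-gain flow (5) satisfies*
$$|z(t)-\Phi^*|\le\sqrt5\,e^{-\kappa t}\big(|z(0)-\Phi^*|+\zeta/\ell\big).$$

*Proof.* The vector fields are globally Lipschitz on bounded time intervals, so solutions exist for all $t\ge0$. Put $\delta=z-\Phi^*$ and $R=R(\delta)$.

*Parts (i) and (ii).* Let $g(t)=ge^{\beta t}$, with $\beta=0$ in (i) and $\beta=\mu$ in (ii). Define $s(t)\in\mathcal S^\perp$ by $g(t)As(t)=-p^*$. Then $\dot s=-\beta s$, and (8) gives $|s(0)|\le3\zeta/(2g\omega)$. With $y=x-s$,
$$\tfrac d{dt}(\delta-s)=-R-g(t)Ay+\beta s .$$
Consider $V=\frac12\langle\delta-s,(I+X)(\delta-s)\rangle$. It lies between $\frac14|\delta-s|^2$ and $\frac34|\delta-s|^2$. We have
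$$(I+X)(\delta-s)=m+(I+X)y=\delta+(Xy-s),$$
and $m$ is orthogonal to $Ay$ and to $s$. Using (6), (9) and $\frac32\beta\le\frac\ell2$, we find
$$\begin{aligned}\dot V&\le-\kappa|m|^2+\ell|y+s|^2+\tfrac\ell4|Xy-s|^2-g\omega|y|^2+\tfrac\ell2|y||s|\\&\le-\kappa|m|^2-(g\omega-3\ell)|y|^2+3\ell|s|^2\\&\le-2\kappa V+3\ell|s|^2 .\end{aligned}$$
The last step uses $2V\le|m|^2+\frac32|y|^2$ and $g\omega-3\ell\ge\ell\ge\frac32\kappa$.

If $\beta=0$, Grönwall's inequality gives $V(t)\le e^{-2\kappa t}V(0)+3\ell|s|^2/(2\kappa)$. Hence
$$|\delta(t)|\le\sqrt3\,e^{-\kappa t}|\delta(0)|+\big(1+\sqrt3+\sqrt{6\ell/\kappa}\big)|s| .$$
Since $\ell/\kappa\ge3$, this proves (i).

If $\beta=\mu$, Grönwall's inequality gives
$$V(t)\le e^{-2\kappa t}\Big(V(0)+\frac{3\ell|s(0)|^2}{2\varepsilon\mu}\Big).$$
Together with $|s(t)|=e^{-\mu t}|s(0)|$, this proves (ii).

*Part (iii).* Because $A^\top\mathbf 1=0$, the variable $q$ stays in $\mathcal S^\perp$. So does $\xi=q+p^*/\ell+x$. In these variables,
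$$\dot\delta=-R-gAx-\ell(\xi-x),\qquad\dot\xi=-(I-\Pi)R-\ell(\xi-x).$$
Now let $V=\frac12\langle\delta,(I+X)\delta\rangle+\frac12|\xi|^2$. Then
$$\dot V=-\langle\delta+Xx+\xi,R\rangle-g\langle(I+X)x,Ax\rangle-\ell\langle(I+X)x+\xi,\xi-x\rangle .$$
The last inner product is at least $|\xi|^2-\frac12|x||\xi|-\frac32|x|^2$. By (6) and (9),
$$\begin{aligned}\dot V&\le-\kappa|m|^2-\tfrac34\ell|\xi|^2+\tfrac34\ell|x||\xi|-\big(g\omega-\tfrac{41}{16}\ell\big)|x|^2\\&\le-\kappa|m|^2-\tfrac38\ell|\xi|^2-(g\omega-3\ell)|x|^2\\&\le-2\kappa V .\end{aligned}$$
Finally, $|\delta|^2\le4V$ and $V(0)\le\frac54(|\delta(0)|+\zeta/\ell)^2$. ∎

Parts (ii) and (iii) give exact convergence for conflicting per-cell costs, which was the principal open problem of [1]. Part (ii) does so without auxiliary variables, at the price of an unbounded gain.

### 4.4 Optimality

No coupling that vanishes on $\mathcal S$ can guarantee a rate above $\mu$. Indeed, for the identical costs $\frac\mu2|z^\sigma|^2$, synchronized states decay at exactly that rate.

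For the gain and the error, call $\mathcal A\in\mathbb R^{\mathcal Nd\times\mathcal Nd}$ a *local coupling of gain $g$* if:

- $\mathcal A$ vanishes on $\mathcal S$;
- $\|\mathcal A\|\le g$;
- the $d\times d$ block $\mathcal A_{\sigma\tau}$ vanishes whenever $\sigma\ne\tau$ are not linked in $\mathcal G$.

The operator $gA$ is a local coupling of gain $Cg$. The bounds below are relatives of the square-root barriers in [9, 11], and they hold on each individual complex.

**Theorem 12 (Lower bounds).** *Let $\mathcal A$ be a local coupling of gain $g$, and consider $\dot z=-\nabla\boldsymbol F(z)-\mathcal Az$. Put $\eta=g\lambda$ if $\mathcal A$ is symmetric, and $\eta=g\sqrt{2\lambda}$ otherwise. Let $0<\nu\le L$.*

*(i) There are costs $\frac12h_\sigma|z^\sigma|^2$, with $h_\sigma\in\{\nu,L\}$ and $\mu\ge L/2$, with the following property. If all solutions satisfy $|z(t)|\le Me^{-\kappa t}|z(0)|$ with $\kappa>0$, then $\kappa\le M(\nu+\eta)$.*

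*(ii) Suppose that all eigenvalues of $\nu I+\mathcal A$ have positive real part. There are costs $\frac\nu2|z^\sigma|^2-\langle a^\sigma,z^\sigma\rangle$, with $\zeta>0$, whose equilibrium lies at distance at least $\zeta/(\nu+\eta)$ from $\Phi^*$.*

*Proof.* Let $u\in\mathbb R^{\mathcal N}$, let $v\in\mathbb R^d$ be a unit vector, and put $x=u\otimes v$. Since $\mathcal A$ vanishes on $\mathcal S$,
$$(\mathcal Ax)^\sigma=\sum_{\tau\text{ linked to }\sigma}\mathcal A_{\sigma\tau}v\,(u^\tau-u^\sigma).$$
Each block row of $\mathcal A$ has norm at most $g$. Hence
$$|\mathcal Ax|^2\le2g^2\|u\|_{\mathcal G}^2 .\tag{10}$$
If $\mathcal A$ is symmetric, the numbers $v^\top\mathcal A_{\sigma\tau}v$ form a symmetric matrix with zero row sums. In that case
$$\langle x,\mathcal Ax\rangle=-\sum_{\text{links}}(v^\top\mathcal A_{\sigma\tau}v)(u^\sigma-u^\tau)^2\le g\|u\|_{\mathcal G}^2 .\tag{11}$$
Let $\varphi$ be a unit eigenvector of $\mathcal L$ for $\lambda$. Choose its sign so that at most $\mathcal N/2$ entries are positive.

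(i) Take $u=\varphi_+$, which is nonzero because $\varphi\perp\mathbf 1$. Then
$$\|u\|_{\mathcal G}^2\le\langle u,\mathcal L\varphi\rangle=\lambda|u|^2 .$$
Set $h_\sigma=\nu$ on the support of $u$ and $h_\sigma=L$ elsewhere, and let $H$ be the Hessian of $\boldsymbol F$. Integrating the decay bound gives $\|(H+\mathcal A)^{-1}\|\le M/\kappa$. By (10), $|(H+\mathcal A)x|\le(\nu+g\sqrt{2\lambda})|x|$, which proves the general claim. In the symmetric case, (11) gives $\kappa\le\lambda_{\min}(H+\mathcal A)\le\nu+g\lambda$, and $M\ge1$.

(ii) Take $u=\varphi$, so that $|x|=1$ and $x\perp\mathcal S$. In general, choose $a=(\nu I+\mathcal A)x$. The equilibrium is then $x$, whose distance from $\mathcal S$ is $1$. By (10),
$$\zeta=|(I-\Pi)a|\le\nu+g\sqrt{2\lambda}.$$
Also $\zeta>0$, because $a\in\mathcal S$ would imply $x=a/\nu\in\mathcal S$.

In the symmetric case choose $a=x$, so that $\Phi^*=0$ and $\zeta=1$. By Cauchy–Schwarz and (11), the norm of the equilibrium is at least
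$$\langle x,(\nu I+\mathcal A)^{-1}x\rangle\ge\langle x,(\nu I+\mathcal A)x\rangle^{-1}\ge(\nu+g\lambda)^{-1}.\qquad∎$$

To compare with Theorem 11(i), take $\varepsilon=\frac12$, $M=\sqrt3$ and $\nu\le L/10$. Part (i) then forces $g=\Omega(L/\sqrt\lambda)$, which matches our sufficient gain for convex costs. For symmetric couplings it forces $g=\Omega(L/\lambda)$. Part (ii) shows that the error order $\zeta/(g\sqrt\lambda)$ is also optimal. In particular, no fixed gain makes (4) exact for all costs.

## 5 Examples

**Square tessellation of the torus.** For the $n\times n$ tessellation, $\mathcal G$ is the periodic $2n\times2n$ grid, so $\Delta=4$ and $\lambda=4\sin^2(\pi/2n)$. There are no free edges, and (4) uses only the links of DOSC. Give a fixed fraction of the cells curvature $1$ and the others curvature $\nu\ll1$, with a common minimizer. The rate (1) is below $\nu$. The flow (4) attains a rate independent of $\nu$ and $n$ with gain $O(n)$. Every symmetric local coupling needs gain $\Omega(n^2)$ for some such arrangement.

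**Triangulated surfaces.** A triangle has three edges, so $B_2^\top\widehat U_1\ne0$ for every choice of signs. No triangulated surface is therefore admissible. Theorem 11 applies to every connected one, again with the links of DOSC.

**Trees.** Let $d=1$, and suppose a coupling on a tree uses only incidence links and has zero row and column sums. Its skew part is a circulation on a tree, hence zero, and the symmetric bounds of Theorem 12 apply. For such couplings, the extra links along free edges cannot be omitted.

**Heterogeneous moduli and matrix gains.** On a graph with modulus $\nu_0$ on nodes and $\nu_1$ on edges, $\kappa^*>0$ exactly when $\gamma_0\gamma_1\|B_1\|^2<\nu_0\nu_1$. The bound (1) requires $\min(\nu_0,\nu_1)^2$ on the right.

For $d=2$, take $\Gamma_1^\downarrow=\gamma\operatorname{diag}(1,0)$ and $\Gamma_1^\uparrow=\gamma\operatorname{diag}(0,1)$ with $\gamma>0$. Then $\mathcal D^2=0$, so the flow with Hessian $\nu I$ is stable for all $\gamma$. However, $\rho_1=\gamma/2$. By Theorem 7(ii), increasing the Hessians can destabilize the flow once $\gamma\|B_1\|>2\nu$.

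## 6 Conclusions and Future Work

We have determined the worst-case rate of the DOSC flow and shown that it cannot exceed the weakest local modulus. A skew Dirac operator weighted by circulations overcomes this limit. It approaches the centralized rate on every connected complex, handles conflicting and nonconvex local costs, and has the optimal dependence on connectivity among static local linear couplings.

Several questions remain. Our constants depend on $\Delta$ and $K$, and the optimal dependence on the degree is open. All results are in continuous time, and we make no claim about communication rounds after discretization. Theorem 12 does not cover flows with auxiliary states such as (5). Finally, we do not know whether Theorem 7(i) is sharp when $K\ge2$, the gains are matrices, and the moduli vary within a dimension.

## Appendix A. Proof of Lemma 6

Drop the index $k$ and consider the compact set
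$$\mathcal W=\{(u^\top\Gamma^\downarrow v,\ v^\top\Gamma^\uparrow u):|u|\le1,\ |v|\le1\}.$$
For $d=1$ it is a segment. For $d\ge2$ it is the image of the sphere $|u|^2+|v|^2=2$ in $\mathbb R^{2d}$ under a pair of quadratic forms. Brickman's theorem [20] states that the image of a sphere centered at the origin of $\mathbb R^n$, $n\ge3$, under two real quadratic forms is convex. So $\mathcal W$ is convex.

By the definition of $\rho$, the set $\mathcal W$ is disjoint from the closed convex set
$$\mathcal H=\{(r_1,r_2):r_1,r_2>0,\ r_1r_2\ge\rho'^2\}.$$
Strict separation gives $\alpha,\beta\in\mathbb R$ with
$$\|\alpha\Gamma^\downarrow+\beta(\Gamma^\uparrow)^\top\|=\max_{\mathcal W}(\alpha r_1+\beta r_2)<\inf_{\mathcal H}(\alpha r_1+\beta r_2).$$
The infimum is positive, which forces $\alpha,\beta>0$. It then equals $2\rho'\sqrt{\alpha\beta}$. Take $a=\sqrt{\alpha/\beta}$. ∎

## Appendix B. Proof of Lemma 8

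(a) Each cycle $\mathcal C$ has length at most $2\Delta$, and $\|J_{\mathcal C}\|\le2$. The form $\langle x',J_{\mathcal C}x\rangle$ involves only entries on $\mathcal C$. It is unchanged when constants are subtracted from $x$ and $x'$. Subtracting their values at one cell of $\mathcal C$ gives
$$|\langle x',J_{\mathcal C}x\rangle|\le C\|x'\|_{\mathcal C}\|x\|_{\mathcal C},$$
where $\|x\|_{\mathcal C}^2$ is the sum of squared differences over the links of $\mathcal C$. The weights are at most $\Delta$, and each link lies on at most $\Delta$ cycles. Summing with Cauchy–Schwarz proves (a) for $J$. For $\sqrt\lambda\,\mathcal L$, use Cauchy–Schwarz and $\lambda\le2\Delta$.

(b) Join $\sigma$ to $i(\sigma)$ by a chain of at most $K$ incidences. Then $|x^\sigma-x^{i(\sigma)}|^2$ is at most $K$ times the sum of squared differences along the chain. A ball of radius $K$ in $\mathcal G$ contains at most $C$ cells, so each link lies on at most $C$ chains. Sum over $\sigma$.

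(c) Two linked cells $\sigma,\tau$ lie in the closure of one cell, namely the larger of the two or the free edge joining them. This closure has a connected 1-skeleton. Join $i(\sigma)$ to $i(\tau)$ by a simple edge path in it. All edges of the path are within distance $K+1$ of $\sigma$ in $\mathcal G$. Hence each path has at most $C$ edges, and each edge lies on at most $C$ paths. Apply Cauchy–Schwarz along each path and sum over the links. ∎

## Appendix C. Proof of Lemma 10

Put $\theta=\varepsilon/3$, so that $\ell=\Lambda/\theta$. Strong convexity of $\bar F$ gives $\langle a,R(a)\rangle\ge\mu|a|^2$ for all $a\in\mathcal S$.

*Convex costs.* The gradient of a convex function with $L$-Lipschitz gradient is cocoercive [21, Theorem 2.1.5]:
$$\langle R(a')-R(a),a'-a\rangle\ge L^{-1}|R(a')-R(a)|^2\qquad\text{for all }a,a'.$$
Take $a=(1-\theta)m$ and $r=R(\delta)-R(a)$. Since $\delta-a=\theta\delta+(1-\theta)x$,
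$$\theta\langle r,\delta\rangle\ge L^{-1}|r|^2-|r||x|\ge-\tfrac L4|x|^2 .$$
Since $(1-\theta)^{-1}\ge1+\theta$ and $R(0)=0$,
$$\begin{aligned}\langle R(a),\delta\rangle&\ge(1+\theta)\langle R(a),a\rangle-|R(a)||x|\\&\ge\mu|a|^2+\tfrac\theta L|R(a)|^2-|R(a)||x|\\&\ge\mu|a|^2-\tfrac L{4\theta}|x|^2 .\end{aligned}$$
Together these give
$$\langle\delta,R(\delta)\rangle\ge(1-\theta)^2\mu|m|^2-\tfrac\ell2|x|^2 .$$
Combine this, with weight $1-\theta$, and $\langle\delta,R(\delta)\rangle\ge L^{-1}|R(\delta)|^2$, with weight $\theta$. The claim follows because $(1-\theta)^3\ge1-\varepsilon$.

*General costs.* Now $\ell=L^2/(\theta\mu)$. Lipschitz continuity and Young's inequality give
$$\langle\delta,R(\delta)\rangle\ge\mu|m|^2-2L|m||x|-L|x|^2\ge(1-2\theta)\mu|m|^2-\big(\tfrac\ell2+L\big)|x|^2 .$$
Also $\ell^{-1}|R(\delta)|^2\le\theta\mu(|m|^2+|x|^2)$. The claim follows because $L+\theta\mu\le\frac43L\le\frac\ell2$. ∎
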